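# Sharp Concentration of Log-Perplexity for LLM Text Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free tests of whether a language model wrote a text compare the log-perplexity of the text with the model's average entropy along it. Radvand, Duenyas and Tewari proved that, for $N$ tokens from a vocabulary of size $K$, a small deviation $t$ between the two has probability at most $2\exp(-\Omega(Nt^2/\log^2K))$. We solve the extremal problem behind their theorem. Among all autoregressive models with a given average entropy $h$, log-perplexity is most dispersed for a memoryless source that favors one token and is uniform on the rest. The comparison holds in the convex order at every length, after adding one exponential variable and capping the entropy of nearly uniform steps. It gives the exact worst-case exponent for every $K$, $h$ and $t$, and replaces the scale $\log^2K$ by $h\log(K/h)$. It also determines the worst-case joint tails of log-perplexity and entropy within a factor of 3.3 over a wide range. As an application, we find the optimal text length for detection up to a universal constant.

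## 1. Introduction

Universities, publishers and firms often need to decide whether a given large language model (LLM) wrote a given text. Such a decision can carry penalties. It should therefore come with an error guarantee that is meaningful for a few hundred tokens.

Radvand, Duenyas and Tewari (2025), henceforth RDT, derive guarantees from one concentration inequality. Suppose that a source $B$ writes $N$ tokens and a model $A$ scores them. Let $l_N$ be the log-perplexity and $h_N$ the average conditional cross-entropy. Their Theorem 1 states that

$$
\mathbb P(|l_N-h_N|\ge t)\le 2\exp\Big[-\frac N2\min\Big(\frac{t^2}{\nu^2},\frac t\nu\Big)\Big].\tag{1}
$$

If $A=B$, then $\nu=c\log K$, where $c=4\sqrt2/\log 2$. If $A\ne B$ and all positive token probabilities are at least $\epsilon$, then $\nu=c\log(1/\epsilon)$.

**The gap.** Inequality (1) treats a nearly deterministic model and a highly uncertain one alike, although the auditor can compute the model's entropy along the text. It does not identify the best exponent or the worst model. The lower bound in RDT shows that testing errors cannot decay faster than exponentially in $N$, but leaves their dependence on $K$ and $\epsilon$ open. The following source turns out to govern these questions.

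**Example 1 (spike source).** Let $\pi_\theta$ give probability $1-\theta$ to one token and $\theta/(K-1)$ to each of the others. If tokens are drawn independently from $\pi_\theta$, then $l_N$ is an affine function of a binomial variable.

A general model can use many probability levels, including arbitrarily small ones. It can also spend its entropy unevenly, in response to the text so far. We show that neither freedom increases dispersion, in a precise sense.

**Main contributions.**

*The optimal concentration inequality.* Theorem 1 strengthens both parts of (1). Its exponent depends on the realized entropy and is exact. For $A=B$ and bounded entropy, the gain over (1) is a factor of order $\log K$.

*The extremal model.* Theorem 2 compares every autoregressive model with the spike source at every finite length. Corollary 1 turns the comparison into binomial tail bounds with a small explicit constant.

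*The optimal text length.* For sources separated from $A$ by $\Delta$ in cross-entropy, the length needed for error $\delta$ is of order
$$\Big(\frac{\log^2K}{\Delta^2}+\frac{\log(1/\epsilon)}{\Delta}\Big)\log\frac1\delta ,$$
and it is smaller at low entropy. The guarantee in RDT requires order $\Delta^{-2}\log^2(1/\epsilon)\log(1/\delta)$.

Section 2 discusses earlier work, and Section 3 fixes notation. Sections 4–6 state the inequalities, the test and the lower bounds. Section 7 evaluates the bounds, and Section 8 concludes. Proofs are in Appendices A–C.

## 2. Literature review

**Concentration of log-likelihoods.** For independent tokens, Zhao (2022) obtains the exponent $t^2/(4\log^2K)$ for $K\ge5$ and small $t$. He also shows that the scale $\log^2K$ is necessary when the entropy is unrestricted. Mudireddy et al. (2024) prove a weak law for autoregressive models and ask for tighter finite-length bounds. RDT prove (1), together with a Hoeffding bound for clipped scores. These are the closest results to ours.

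**Extremal distributions for one token.** The law $\pi_\theta$ is the equality case of Fano's inequality. It is extremal for Rényi entropies at a fixed Shannon entropy (Harremoës and Topsøe 2001, Sakai and Iwata 2016). Our Lemma 1 extends this fact from exponential functions to all convex functions. Reeb and Wolf (2015) show that the same family minimizes relative entropy at a given entropy difference. We use their Theorem 8: the variance of the surprisal of any law on $K$ points is less than
$$v_K:=\tfrac14\log^2(K-1)+1.$$
We pass from this variance bound to a moment generating function by tempering, as Fradelizi et al. (2016) do for log-concave densities. The exponential variable in Theorem 2 corresponds to the auxiliary height in slice sampling (Neal 2003).

**Binomial comparison.** Hoeffding (1956) shows that equal success probabilities maximize convex functions of a Bernoulli sum with a given mean. Bentkus (2004) derives binomial tail bounds for bounded martingales, and Corollary 1 uses his method of hinge functions and log-concave tails. Our results for $A\ne B$ adapt these arguments, and their closed forms are classical (Hoeffding 1963, Freedman 1973; see also Rio 2013). The main novelty is the case $A=B$. There the increments are unbounded, and both values of the extremal variable move with its mean.

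**Detection.** The centered log-perplexity also underlies Fast-DetectGPT (Bao et al. 2024). Recent work studies performance guarantees for other detectors (Zhou et al. 2026) and contaminated text (Li et al. 2026). Our test uses the betting products for bounded means of Waudby-Smith and Ramdas (2024), which are related to the dual formula of Honda and Takemura (2010).

## 3. Problem Setup and Notation

Logarithms are natural, $K\ge2$, and $k=K-1$. We write $\mathrm{kl}(q\|\theta)$ for the relative entropy between Bernoulli laws, with value $+\infty$ if $q\notin[0,1]$.

**Text generation.** The prompt is fixed, and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. Given $\mathcal F_{n-1}$, the generator $B$ draws $Y_n$ from $p_n^B$, and the evaluator $A$ predicts with $p_n^A$. Both laws may depend on the whole history. As in RDT, the support of $p_n^B$ is contained in that of $p_n^A$.

**Statistical properties.** Define
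$$Z_n=-\log p_n^A(Y_n),\qquad H_n=\mathbb E[Z_n\mid\mathcal F_{n-1}],\qquad X_n=Z_n-H_n,\qquad S_n=\sum_{i\le n}X_i .$$
Then $l_N=\frac1N\sum_n Z_n$ and $h_N=\frac1N\sum_n H_n$, so that $l_N-h_N=S_N/N$.

**The two cases.** In case (a), $A=B$ and nothing further is assumed. In case (b), $B$ is arbitrary and we assume the following.

**Assumption 1.** There are constants $a\ge0$ and $L>0$ such that $Z_n\in[a,a+L]$ almost surely for all $n$.

If $p_n^A(y)\notin(0,\epsilon)$ for some $\epsilon<1/2$, this holds with $a=0$ and $L=\log(1/\epsilon)$. No floor on $p_n^B$ is needed. If in addition no $p_n^A$ is a point mass, it holds with
$$a=-\log(1-\epsilon),\qquad L=\log\frac{1-\epsilon}{\epsilon}.\tag{2}$$
Claims of sharpness in case (b) refer to the choice (2).

## 4. Concentration inequalities

**Reference variables.** Consider a variable that equals $z_0(\theta)$ with probability $1-\theta$ and $z_1(\theta)=z_0(\theta)+d(\theta)$ with probability $\theta$, where:

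| Case | $z_0(\theta)$ | $d(\theta)$ | Range of $\theta$ |
|---|---|---|---|
| (a) | $-\log(1-\theta)$ | $\log\frac{k(1-\theta)}{\theta}$ | $(0,k/K]$ |
| (b) | $a$ | $L$ | $[0,1]$ |

In case (a) this is the surprisal of $\pi_\theta$, and we take it to be $0$ at $\theta=0$. In case (b) with (2), it is the score that the evaluator $(1-\epsilon,\epsilon)$ gives to a draw from $(1-\theta,\theta)$. We call the corresponding i.i.d. models the *reference sources*.

In both cases the mean $m(\theta)=z_0(\theta)+\theta d(\theta)$ satisfies $m'=d$, so it is strictly increasing. Write $R(x)$ for the reference variable with mean $x$, and put $h_0=m(0)$.

In case (a), $(1-\theta)d(\theta)$ decreases strictly from $\infty$ to $0$. Let $\theta_c$ be the point where it equals $1$. Since $(\theta d)'=d-1/(1-\theta)$, the function $\theta d(\theta)$ increases up to $\theta_c$ and decreases afterwards. In case (b), let $\theta_c=1$. Put $h_c=m(\theta_c)$. In case (a),
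$$h_c=\log(k/\theta_c)-1>\log K-1 .$$

**The inequality.** For real $t\neq 0$ and $h>h_0$, define
$$
I(t,h)=\inf\Big\{\mathrm{kl}\Big(\theta+\frac t{d(\theta)}\,\Big\|\,\theta\Big):\ 0<\theta\le\theta_c,\ m(\theta)\le h\Big\}.\tag{3}
$$

**Theorem 1.** *In both cases, for all $N\ge1$, $t>0$, $h>h_0$ and either sign,*
$$
\mathbb P\Big(\max_{n\le N}(\pm S_n)\ge Nt,\ \ h_N\le h\Big)\le e^{-NI(\pm t,h)}.\tag{4}
$$
*(a) If $A=B$, then for every $\ell\ge5$ with $K\ell e^{-\ell}\le h$,*
$$I(\pm t,h)\ge\max\Big\{\frac{t^2}{2\ell(h+t/3)},\ \frac{t^2}{2(v_K+t)}\Big\}.$$
*(b) Under Assumption 1,*
$$I(\pm t,h)\ge\max\Big\{\frac{t^2}{2L(h+t/3)},\ \frac{2t^2}{L^2}\Big\}.$$

*Proof.* See Appendix A.3.

**Remark 1.** The restriction $h_N\le h$ is void for $h=\log K$ in case (a) and for $h=a+L$ in case (b). With these values, Theorem 1 improves (1) for every $t$. In case (a), for fixed $t$ and $K\to\infty$, the closed-form exponent is asymptotically $4c^2\approx266$ times that of RDT and 8 times that of Zhao.

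At low entropy the order changes as well. The choice $\ell=\max\{5,2\log(K/h)\}$ is always allowed, and $\ell=(1+o(1))\log(K/h)$ is allowed as $K/h\to\infty$. Proposition 2 shows that the exponent (3) cannot be increased for any value of the parameters.

**The extremal model.** Theorem 1 reflects a comparison that holds exactly at each length. Define the capped quantities
$$\tilde H_n=\min(H_n,h_c),\qquad \tilde Z_n=X_n+\tilde H_n,$$
and let $\tilde h_N$ and $\tilde l_N$ be their averages. Capping leaves the deviation unchanged: $\tilde l_N-\tilde h_N=l_N-h_N$. It has no effect in case (b). In case (a) it affects only steps whose next-token perplexity exceeds $K/e$.

Let $\xi$ be independent of all other variables. It is standard exponential in case (a) and equals $0$ in case (b).

**Theorem 2.** *Let $0<\theta\le\theta_c$, $h=m(\theta)$ and $T=d(\theta)\,(\mathrm{Bin}(N,\theta)-N\theta)$. For every nonnegative, nondecreasing convex function $\varphi$,*
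$$
\mathbb E\Big[\varphi\big(N(\tilde l_N-h)+\xi\big)\,\mathbf 1\{\tilde h_N\le h\}\Big]\le\mathbb E\,\varphi(T+\xi).\tag{5}
$$
*For nonnegative, nonincreasing convex $\varphi$, the same holds with $\mathbf 1\{\tilde h_N\ge h\}$. The reference source attains equality in both. In particular, if $\tilde h_N=h$ almost surely, then $S_N+\xi$ is dominated by $T+\xi$ in the convex order.*

*Proof.* See Appendix A.4.

**Remark 2.** One exponential variable serves the whole text, so the added noise does not grow with $N$ or $K$. It cannot be omitted. For $K\ge3$ and small $h$, some laws of entropy $h$ have surprisal values above the maximum of $R(h)$. The cap cannot be raised either: without it, the comparison fails at $N=2$ for every $h\in(h_c,\log K)$, as shown in Appendix A.2.

To state the tail bound, fix $0<\theta\le\theta_c$ with $\theta<1$, and put $h=m(\theta)$ and $d=d(\theta)$. Fix an integer $j\in[0,N]$ such that $t=d\,(j/N-\theta)\ne0$. Define:

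| | Event $\mathcal E$ | $G(i)$ | $\lambda$ |
|---|---|---|---|
| $t>0$ | $\{\tilde l_N\ge h+t,\ \tilde h_N\le h\}$ | $\mathbb P(\mathrm{Bin}(N,\theta)\ge i)$ | $\frac1d\log\frac{G(j-1)}{G(j)}$ |
| $t<0$ | $\{\tilde l_N\le h+t,\ \tilde h_N\ge h\}$ | $\mathbb P(\mathrm{Bin}(N,\theta)\le i)$ | $\frac1d\log\frac{G(j)}{G(j+1)}$ |

**Corollary 1.** *The supremum over all models satisfies*
$$G(j)\le\sup\mathbb P(\mathcal E)\le C\,G(j).$$
*In case (a), $C=e^{1-\lambda}/(1-\lambda)$ provided $\lambda<1$, and $C<3.3$ if $|\lambda|\le1/2$. In case (b), $C=e$.*

*Proof.* See Appendix A.5.

The condition $|\lambda|\le1/2$ is mild. It holds whenever the odds of $j/N$ and of $\theta$ differ by a factor of at most $e^{d/2}-1$. For $K=128{,}256$ and $h=1$, this covers all such upper deviations up to 13 nats per token, at every length $N$.

## 5. Statistical test

We now test the null hypothesis that an unknown source $B$ wrote the text against the alternative that $A$ did. A Type I error attributes the text to $A$ wrongly, and a Type II error misses a text written by $A$.

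In this section $p_n^A(y)\notin(0,\epsilon)$ and $L=\log(1/\epsilon)$. Write $h_N(B,A)$ for the average cross-entropy, and $h_N(A,A)=\frac1N\sum_nH(p_n^A)$ for the average entropy of $A$ along the observed text. We use the separation condition of RDT.

**Assumption 2.** For some $\Delta\in(0,L]$, we have $|h_N(B,A)-h_N(A,A)|\ge\Delta$ almost surely under $B$.

Choose an entropy level $h\in(0,\log K]$. With the functions of case (a), put
$$v=\max\{\theta(1-\theta)d(\theta)^2:\ 0<\theta\le\theta_c,\ m(\theta)\le h\},\qquad \rho=\frac{\Delta^2}{v+L\Delta}.$$
The proof of Theorem 1 shows that $v\le\min(h\ell,v_K)$. For $h=\log K$, Lemma 1 shows that $v$ is the largest variance of a surprisal on $K$ points, which is of order $\log^2K$.

Let $W_n=Z_n-H(p_n^A)$ and $\mu=\rho/(4\Delta)$, and form the products
$$M^\pm=\prod_{n=1}^N\big(1+\mu(\Delta\pm W_n)\big).$$
The test attributes the text to $A$ if $\min(M^+,M^-)\ge e^{N\rho/16}$. It uses the same per-token quantities as the test of RDT.

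**Proposition 1.** *Under Assumption 2, the Type I error is at most $2e^{-N\rho/16}$. The Type II error is at most $2e^{-N\rho/16}+\mathbb P_A(h_N(A,A)>h)$.*

*Proof.* See Appendix B.

**Managerial implications.** If the entropy of $A$ stays below $h$, both errors are at most $\delta$ once
$$N\ge16\Big(\frac v{\Delta^2}+\frac{\log(1/\epsilon)}\Delta\Big)\log\frac2\delta .$$
The probability floor enters only through the first power of its logarithm, and it is absent from the term that dominates for small $\Delta$. Choosing $h$ too low can increase missed detections, but the guarantee against false accusations remains valid.

## 6. Lower Bounds

**Proposition 2.** *For every $t>0$ and $h>h_0$,*
$$\lim_{N\to\infty}-\frac1N\log\,\sup\mathbb P(\pm S_N\ge Nt,\ h_N\le h)=I(\pm t,h),$$
*where the supremum is over all models of the case considered.*

**Proposition 3.** *In the setting of Section 5, let $\theta$ attain the maximum defining $v$. Suppose that $\epsilon\le\min(1/4,\theta/k)$ and $\Delta\le L/4$. Then there are i.i.d. models $A$ and $B$ satisfying Assumption 2, with $p^A(y)\notin(0,\epsilon)$ and $H(p^A)\le h$, for which the two errors of every test sum to at least $\frac12e^{-8N\rho}$.*

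*Proofs.* See Appendix C.

In this range, Propositions 1 and 3 show that the optimal length for error $\delta\le1/8$ is $\Theta(\rho^{-1}\log(1/\delta))$. The constants do not depend on $K$, $h$, $\epsilon$ or $\Delta$.

## 7. Numerical example

The table gives the approximate length at which each bound limits the probability of a two-sided deviation $t=1$ to 1%. We take $K=128{,}256$ and $\epsilon=10^{-38}$, and use only the closed forms in Theorem 1. Rows with a value of $h$ concern the deviation jointly with $h_N\le h$.

| Case | Bound | Tokens |
|---|---|---|
| (a) | RDT, inequality (1) | 97,600 |
| (a) | Zhao (2022), independent tokens | 2,930 |
| (a) | Theorem 1, any entropy | 388 |
| (a) | Theorem 1, $h=1$, $\ell=14.5$ | 205 |
| (b) | RDT, inequality (1) | 5,400,000 |
| (b) | Hoeffding's inequality | 20,300 |
| (b) | Theorem 1, $h=3$ | 3,090 |

## 8. Conclusion

At a given entropy, a memoryless spike source is the worst case for the concentration of log-perplexity. This yields the optimal exponent in the main theorem of RDT and the optimal order of the text length for detection.

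The sharpness claims differ in strength. Theorem 2 is exact. Corollary 1 is sharp up to a constant for joint tails at the thresholds that the reference source attains. Theorem 1 is sharp in its exponent. We have not treated sampling-only access or run experiments on language models.

## Appendix A. Concentration inequality proofs

Lemma 1 replaces one token by a reference variable with the same capped mean. Lemma 2 shows that equalizing the means of several reference variables increases dispersion. Exponential test functions then give Theorem 1, and a backward induction gives Theorem 2.

### A.1. One token

**Lemma 1.** *Fix a history of length $n-1$, so that $\tilde H_n$ is a constant. For every convex $\varphi$,*
$$\mathbb E\,\varphi(\tilde Z_n+\xi)\le\mathbb E\,\varphi(R(\tilde H_n)+\xi).$$

*Proof.* A convex function lies below its chord. So a variable in an interval is dominated in the convex order by the variable on the two endpoints with the same mean. This proves case (b).

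In case (a), let $p=p_n^A$ have entropy $H_n=m(\theta)$. The claim is trivial for $\theta=0$, so let $0<\theta\le k/K$. Put $\theta'=1-\max_yp(y)\le k/K$. Spreading the mass $\theta'$ evenly over the other $k$ tokens can only raise the entropy, so $m(\theta)\le m(\theta')$. Hence $\max_yp(y)\le1-\theta$.

Define the concave function $g_p(u)=\sum_y\min(p(y),u)$ for $u\ge0$. Conditioning on the token gives
$$\mathbb P(Z_n+\xi>s)=g_p(e^{-s}),\qquad \mathbb P(R(H_n)+\xi>s)=g_{\pi_\theta}(e^{-s}).$$
The difference $D=g_{\pi_\theta}-g_p$ has three properties:

- On $[0,\theta/k]$ we have $g_{\pi_\theta}(u)=Ku$, so $D\ge0$.
- On $[\theta/k,1-\theta]$ we have $g_{\pi_\theta}(u)=\theta+u$, so $D$ is convex.
- On $[1-\theta,\infty)$ both functions equal $1$, so $D=0$.

Within the middle range, $\{D\le0\}$ is an interval containing $1-\theta$. So $D$ is first nonnegative and then nonpositive. Equivalently, $s\mapsto D(e^{-s})$ is first nonpositive and then nonnegative. Its integral over $\mathbb R$ is the difference of the means, which is zero. Therefore, for every $x$,
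$$\mathbb E(R(H_n)+\xi-x)_+-\mathbb E(Z_n+\xi-x)_+=\int_x^\infty D(e^{-s})\,ds\ge0 .$$
Together with equality of the means, this is the convex order. (The last step is the crossing criterion of Karlin and Novikoff 1963.) The lemma follows if $\theta\le\theta_c$.

If $\theta>\theta_c$, the centered variable $R(H_n)-H_n$ takes the values $-\theta d(\theta)$ and $(1-\theta)d(\theta)$. Both $\theta d$ and $(1-\theta)d$ decrease beyond $\theta_c$, so these values lie between the two values of $R(h_c)-h_c$. The chord inequality shows that $R(h_c)-h_c$ dominates $R(H_n)-H_n$. Adding $h_c+\xi$ to both and using the previous comparison completes the proof. ∎

### A.2. Equalizing the entropies

**Lemma 2.** *Let $\varphi$ be nonnegative, convex and monotone. For $x_1,\dots,x_j\in[h_0,h_c]$ with average $\bar x$, let*
$$F(x_1,\dots,x_j)=\mathbb E\,\varphi\big(R_1(x_1)+\dots+R_j(x_j)+\xi\big),$$
*where the summands are independent. Then $F$ is monotone in each coordinate, in the same direction as $\varphi$, and $F(x_1,\dots,x_j)\le F(\bar x,\dots,\bar x)$.*

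*Proof.* Such a $\varphi$ is a constant plus a nonnegative mixture of the hinges $(\cdot-s)_+$, or of the hinges $(s-\cdot)_+$. By Tonelli's theorem we may assume that $\varphi$ is Lipschitz. Then $F$ is continuous on the closed cube. At $x=0$ in case (a), this follows from $\mathbb E|R(x)|=x$.

*Step 1: a derivative formula.* For any Lipschitz $\varphi$ and interior $x=m(\theta)$, we claim that
$$\frac{\partial}{\partial x}\mathbb E\,\varphi(R(x)+\xi)=\frac{\varphi(z_1(\theta))-\varphi(z_0(\theta))}{d(\theta)}.\tag{6}$$
This is immediate in case (b). In case (a), the function
$$f(z)=\mathbb E\varphi(z+\xi)=e^z\int_z^\infty\varphi(u)e^{-u}\,du$$
satisfies $f-f'=\varphi$. Since $z_0'=1/(1-\theta)$ and $z_1'=-1/\theta$,
$$\frac{\partial}{\partial\theta}\big[(1-\theta)f(z_0)+\theta f(z_1)\big]=(f-f')(z_1)-(f-f')(z_0).$$
Dividing by $m'=d$ gives (6). Averaging $\varphi$ over the other summands and applying (6) shows that $F$ has continuous partial derivatives of the stated sign.

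*Step 2: two coordinates.* After averaging over the other summands, we may take $j=2$. Let $x_i=m(\theta_i)$ with $0<\theta_1<\theta_2<\theta_c$. Put $d_i=d(\theta_i)$, so that $d_1\ge d_2>0$.

Let $s_1\le s_2\le s_3$ be the chord slopes of $u\mapsto\varphi(z_0(\theta_1)+z_0(\theta_2)+u)$ over
$$[0,d_2],\qquad[d_2,d_1],\qquad[d_1,d_1+d_2].$$
If $d_1=d_2$, set $s_2=s_1$. Formula (6) gives
$$d_1\,\partial_1F=(1-\theta_2)d_2s_1+(d_1-d_2)s_2+\theta_2d_2s_3,\qquad \partial_2F=(1-\theta_1)s_1+\theta_1s_3 .$$
Subtracting,
$$d_1(\partial_1F-\partial_2F)=(d_1-d_2)(s_2-s_1)+(\theta_2d_2-\theta_1d_1)(s_3-s_1).\tag{7}$$
This is nonnegative because $\theta d(\theta)$ increases up to $\theta_c$. So moving two coordinates toward each other, with their sum fixed, does not decrease $F$. By continuity this also holds when they start on the boundary.

*Step 3: all coordinates.* Choose one coordinate below $\bar x$ and one above it. Move them toward each other until one equals $\bar x$. At most $j-1$ such moves produce the constant vector. ∎

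To verify the claim about the cap in Remark 2, take case (a) and $h=m(\theta)$ with $\theta_c<\theta<k/K$. Let $\varphi=(\cdot-s)_+$ with $z_0(\theta)+z_1(\theta)<s<2z_1(\theta)$. Identity (7) remains valid for $\theta_1<\theta_2$ near $\theta$. There $s_1=s_2=0<s_3$ and $\theta_2d_2<\theta_1d_1$, so (7) is negative. Two independent tokens with slightly unequal entropies averaging $h$ therefore violate the uncapped comparison.

### A.3. Proof of Theorem 1

Call $\lambda$ *admissible* if $\lambda<1$ in case (a). In case (b), every real $\lambda$ is admissible. For $x=m(\theta)$, put
$$\Lambda(\lambda,x)=\log\mathbb E\,e^{\lambda(R(x)-x)}=\log(1-\theta+\theta e^{\lambda d})-\lambda\theta d .$$
This function is nonnegative, continuous in each variable and convex in $\lambda$. It vanishes at $x=h_0$.

*Step 1: a supermartingale.* Apply the two lemmas to $\varphi(u)=e^{\lambda u}$, and cancel the finite factor $\mathbb Ee^{\lambda\xi}$. Lemma 1 gives
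$$\log\mathbb E[e^{\lambda X_n}\mid\mathcal F_{n-1}]\le\Lambda(\lambda,\tilde H_n).\tag{8}$$
Lemma 2 shows that $\Lambda(\lambda,\cdot)$ is midpoint concave, and hence concave, on $[h_0,h_c]$. So for every $n\le N$,
$$\sum_{i\le n}\Lambda(\lambda,\tilde H_i)\le N\Lambda(\lambda,\tilde h_N).\tag{9}$$
By (8), $\exp\big(\lambda S_n-\sum_{i\le n}\Lambda(\lambda,\tilde H_i)\big)$ is a nonnegative supermartingale starting at $1$.

Let $\tau=\pm t$ and $\mathcal J=[h_0,\min(h,h_c)]$. On the event in (4), $\tilde h_N\in\mathcal J$. By (9) and Ville's maximal inequality, that event has probability at most
$$\exp\Big(-N\sup_\lambda\min_{x\in\mathcal J}\,[\lambda\tau-\Lambda(\lambda,x)]\Big),$$
where $\lambda$ ranges over admissible values with $\lambda\tau\ge0$.

*Step 2: the exponent.* The bracket is concave in $\lambda$, convex in $x$ and continuous in each, and $\mathcal J$ is compact. The minimax theorem (Sion 1958) lets us exchange the supremum and the minimum. It remains to show that
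$$J(x):=\sup_\lambda[\lambda\tau-\Lambda(\lambda,x)]\ge I(\tau,h)\qquad\text{for all }x\in\mathcal J .$$
Since $\Lambda\ge0=\Lambda(\cdot,h_0)$, the function $J$ is largest at $h_0$. We may therefore take $x=m(\theta)$ with $\theta>0$.

Put $q(\theta)=\theta+\tau/d(\theta)$. Without the restriction $\lambda<1$, the supremum is the Bernoulli rate $\mathrm{kl}(q(\theta)\|\theta)$, which is at least $I(\tau,h)$.

The restriction matters only in case (a) with $\tau>0$. The $\lambda$-derivative of the bracket is $d\,(q(\theta)-q_\lambda)$, where
$$q_\lambda=\frac{\theta e^{\lambda d}}{1-\theta+\theta e^{\lambda d}}$$
increases to $k/K$ as $\lambda\uparrow1$. If $q(\theta)\le k/K$, the restriction costs nothing. If $q(\theta)\ge k/K$, the supremum is the limit as $\lambda\uparrow1$, which equals $\tau+m(\theta)-\log K$. In that case, since $q(0+)=0$, some $\theta'\in(0,\theta]$ has $q(\theta')=k/K$. Both formulas apply at $\theta'$, so
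$$J(m(\theta))\ge J(m(\theta'))=\mathrm{kl}(q(\theta')\|\theta')\ge I(\tau,h).$$
This proves (4).

*Step 3: the closed forms involving $h$.* Fix a $\theta$ allowed in (3). Its Bernoulli rate is at least $\lambda\tau-\Lambda(\lambda,m(\theta))$ for every $\lambda$. Let $\psi(u)=e^u-1-u$, and set $\ell=L$ in case (b). For $0<\lambda<3/\ell$, we claim that
$$\Lambda(\pm\lambda,m(\theta))\le\theta\,\psi(\lambda d)\le\frac h\ell\,\psi(\lambda\ell).\tag{10}$$
The first inequality follows from $\log(1+u)\le u$ and from $\psi(-u)\le\psi(u)$ for $u\ge0$. If $d\le\ell$, the second holds because $\theta d\le h$ and $\psi(u)/u$ increases.

If $d>\ell$, we are in case (a), and $\theta\le Ke^{-d}$. The bound $\psi(u)\ge u^2/2$ is equivalent to $u\psi'(u)\le(2+u)\psi(u)$. Hence, for $y\ge\ell$, the logarithmic derivative of $e^{-y}\psi(\lambda y)$ is at most $-1+2/y+\lambda\le-1+5/\ell\le0$. It follows that
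$$\theta\psi(\lambda d)\le Ke^{-\ell}\psi(\lambda\ell)\le(h/\ell)\psi(\lambda\ell),$$
which proves (10).

Now use $\psi(u)\le u^2/(2(1-u/3))$ with $u=\lambda\ell=t/(h+t/3)$. This gives $I(\pm t,h)\ge t^2/(2\ell(h+t/3))$. Letting $\lambda\to0$ in (10) also gives $\theta(1-\theta)d^2\le h\ell$.

*Step 4: the closed forms free of $h$.* In case (b), Pinsker's inequality gives $2t^2/L^2$. In case (a), $d(q_\lambda)=(1-\lambda)d(\theta)$. The Reeb–Wolf bound, applied to $\pi_{q_\lambda}$, gives
$$\partial_\lambda^2\Lambda=q_\lambda(1-q_\lambda)d(\theta)^2\le\frac{v_K}{(1-\lambda)^2}.$$
Integrating twice, for $|\lambda|<1$,
$$\Lambda\le v_K\big(-\lambda-\log(1-\lambda)\big)\le\frac{v_K\lambda^2}{2(1-|\lambda|)}.$$
The choice $\lambda=\pm t/(v_K+t)$ gives $t^2/(2(v_K+t))$. ∎

### A.4. Proof of Theorem 2

Let $\varphi$ be nondecreasing. We define a value function for $j$ remaining tokens, current sum $y$ and remaining entropy budget $r$. Put $V_0(y,r)=\mathbb E\varphi(y+\xi)\,\mathbf 1\{r\ge0\}$. For $j\ge1$, put $V_j(y,r)=0$ if $r<jh_0$, and otherwise
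$$V_j(y,r)=\mathbb E\,\varphi\Big(y+\sum_{i=1}^jR_i\big(\min(r/j,h_c)\big)+\xi\Big).$$
We claim that, for $\mathcal F_{n-1}$-measurable $y$ and $r$,
$$\mathbb E\big[V_{j-1}(y+\tilde Z_n,\ r-\tilde H_n)\mid\mathcal F_{n-1}\big]\le V_j(y,r).\tag{11}$$

The new budget $r-\tilde H_n$ is known before the token is drawn. If it is less than $(j-1)h_0$, the left side vanishes. Otherwise $r\ge jh_0$, and Lemma 1 lets us replace $\tilde Z_n$ by $R(\tilde H_n)$.

We then have $j$ independent reference variables. One has mean $\tilde H_n$, and the others, if any, have mean $\min((r-\tilde H_n)/(j-1),h_c)$. These means lie in $[h_0,h_c]$, and their average is at most $\min(r/j,h_c)$. By Lemma 2, equalizing them and then raising them to $\min(r/j,h_c)$ can only increase the expectation. This proves (11).

Iterating (11) from $(y,r)=(-Nh,Nh)$ gives
$$\mathbb E\,V_0\big(N(\tilde l_N-h),\ N(h-\tilde h_N)\big)\le V_N(-Nh,Nh),$$
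which is (5).

For nonincreasing $\varphi$, use $\mathbf 1\{r\le0\}$ in $V_0$. Set $V_j=0$ if $r>jh_c$, and otherwise use the means $\max(r/j,h_0)$. Whenever the left side of (11) is nonzero, we have $r\le jh_c$, and the average of the $j$ means is at least $\max(r/j,h_0)$. Lemma 2 again gives (11).

For the reference source, $\tilde h_N=h$ and $N(\tilde l_N-h)$ has the law of $T$, so equality holds. The convex order statement follows from (5) for hinge functions and equality of the means. ∎

### A.5. Proof of Corollary 1

The reference source has $\mathbb P(\mathcal E)=G(j)$, which gives the lower bound.

Binomial probabilities form a log-concave sequence, and so do their tail sums. The definition of $\lambda$ therefore gives $G(i)\le G(j)e^{-\lambda d(i-j)}$ for all integers $i$. Thus $U=\lambda(T-Nt)$ satisfies $\mathbb P(U\ge u)\le G(j)e^{-u}$ for all real $u$. Integrating,
$$\mathbb E(U+b)_+\le G(j)\,e^{b}\qquad\text{for every real }b.$$

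Apply Theorem 2 to $\varphi(y)=\big(1+\lambda(y-Nt-\mathbb E\xi)\big)_+$. This function is monotone in the required direction, because $\lambda$ has the sign of $t$. On $\mathcal E$, Jensen's inequality shows that the average of $\varphi(N(\tilde l_N-h)+\xi)$ over $\xi$ is at least $1$. Hence
$$\mathbb P(\mathcal E)\le\mathbb E\big(U+1+\lambda(\xi-\mathbb E\xi)\big)_+\le G(j)\,\mathbb E\,e^{1+\lambda(\xi-\mathbb E\xi)}=C\,G(j).$$
For $|\lambda|\le1/2$, we have $e^{1-\lambda}/(1-\lambda)\le2\sqrt e<3.3$.

Finally, $G(j)\ge\mathbb P(\mathrm{Bin}(N,\theta)=j)$. So $e^{|\lambda|d}-1$ is at most a ratio of neighboring binomial probabilities, which is at most the factor between the odds of $j/N$ and of $\theta$. This gives the sufficient condition stated after the corollary. ∎

## Appendix B. Statistical test proofs

*Proof of Proposition 1.* Both $Z_n$ and $H(p_n^A)$ lie in $[0,L]$, and $\mu\le1/(4L)$. Hence $|\mu(\Delta\pm W_n)|\le1/2$.

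*Type I error.* Let $w_n=\mathbb E_B[W_n\mid\mathcal F_{n-1}]$. Since $1+u\le e^u$, each of the variables
$$Q^\pm=M^\pm\exp\Big(-\mu\sum_n(\Delta\pm w_n)\Big)$$
has mean at most $1$ under $B$. Assumption 2 says that $|\sum_nw_n|\ge N\Delta$. So, almost surely, $Q^+\ge M^+$ or $Q^-\ge M^-$. A Type I error therefore implies $\max(Q^+,Q^-)\ge e^{N\rho/16}$. Markov's inequality gives the bound.

*Type II error.* Under $A$ we have $W_n=X_n$. Let $\sigma_n^2$ be its conditional variance. Sum (8) over $n$, apply (9), divide by $\lambda^2/2$ and let $\lambda\to0$. On $\{h_N\le h\}$ this gives
$$\sum_n\sigma_n^2\le N\operatorname{Var}R(\tilde h_N)\le Nv,$$
where the variance is taken with $\tilde h_N$ held fixed.

For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. Therefore
$$\mathbb E_A\Big[\frac1{1+\mu(\Delta\pm W_n)}\,\Big|\,\mathcal F_{n-1}\Big]\le e^{\kappa_n},\qquad \kappa_n=-\mu\Delta+2\mu^2(\Delta^2+\sigma_n^2).$$
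It follows that $e^{-\sum_n\kappa_n}/M^\pm$ has mean at most $1$. Since $\Delta^2\le L\Delta$, on $\{h_N\le h\}$ we have $\sum_n\kappa_n\le-N\mu\Delta/2=-N\rho/8$. Thus
$$\mathbb E_A\big[\mathbf 1\{h_N\le h\}/M^\pm\big]\le e^{-N\rho/8}.$$
Markov's inequality gives $\mathbb P_A(M^\pm<e^{N\rho/16},\ h_N\le h)\le e^{-N\rho/16}$. A union bound completes the proof. ∎

## Appendix C. Lower bound proofs

*Proof of Proposition 2.* Theorem 1 gives one direction. For the other, take any $\theta$ allowed in (3) with $\mathrm{kl}(q\|\theta)<\infty$, where $q=\theta\pm t/d(\theta)$. Its reference source has $h_N=m(\theta)\le h$.

Let $j=\lceil Nq\rceil$ for the upper sign and $j=\lfloor Nq\rfloor$ for the lower sign. The event has probability at least
$$\mathbb P(\mathrm{Bin}(N,\theta)=j)\ge\frac{e^{-N\,\mathrm{kl}(j/N\|\theta)}}{N+1}.$$
Let $N\to\infty$, and then take the infimum over $\theta$. ∎

*Proof of Proposition 3.* By the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2), the errors of any test between two i.i.d. models sum to at least $\frac12e^{-N\,\mathrm{KL}}$. Here $\mathrm{KL}$ is the one-token relative entropy, taken in either direction. It suffices to find a pair with $\mathrm{KL}\le8\rho$.

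Suppose first that $v\ge L\Delta$. Let $d=d(\theta)$, $p^A=\pi_\theta$ and $p^B=\pi_q$, where $q=\theta+\Delta/d$. Since $d\le\log(k/\theta)\le L$, we have $\Delta\le v/L\le\theta(1-\theta)d$, so $q<1$. The law $p^A$ has the required floor and entropy, and the cross-entropy gap is $d(q-\theta)=\Delta$. Moreover,
$$\mathrm{KL}(p^B\|p^A)=\mathrm{kl}(q\|\theta)\le\frac{(q-\theta)^2}{\theta(1-\theta)}=\frac{\Delta^2}v\le2\rho .$$

Suppose now that $v<L\Delta$. Let $p^A=(1-\epsilon,\epsilon,0,\dots,0)$. Since $\epsilon\le\theta/k\le\min(\theta,1-\theta)$, its entropy is at most $m(\theta)\le h$. Also $H(p^A)\le\log2\le L/2$. Put
$$\eta=\frac{\Delta}{L-H(p^A)}\le\frac{2\Delta}L\le\frac12 .$$
Let $B$ emit the second token with probability $\eta$ and otherwise draw from $p^A$. The cross-entropy gap is $\eta(L-H(p^A))=\Delta$. Since $p^B\ge(1-\eta)p^A$,
$$\mathrm{KL}(p^A\|p^B)\le-\log(1-\eta)\le2\eta\le\frac{4\Delta}L\le8\rho .\qquad∎$$
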